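# Aggregation of Parallel Commodities for the Γ-Robust Network Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking a network to compute the right hand side of a robust metric inequality produces many commodities with the same end nodes. In the classical network loading problem they can be added up. In the Γ-robust problem with static routing and splittable flows they cannot. We ask how many of them must be kept if every right hand side may grow by a constant factor.

For fixed $\varepsilon>0$ and every $\Gamma\ge1$, we merge the commodities of each node pair of an undirected $n$-node network into $O(\log(2\Gamma)\log\log n)$ commodities with multiplicities, losing a factor of at most $1+\varepsilon$. This number depends neither on the number of commodities nor on their demand values. For $\Gamma\le(\log n)^{O(1)}$, its order is optimal for every constant factor, even if the groups may be chosen for one given metric. In particular, no bounded number suffices even for $\Gamma=1$. In the same range of Γ, we determine the order of the required number for every factor $\alpha\ge2$. For directed networks, $\Gamma\le\sqrt n$ and a constant factor, the answer is $\Theta(\log(2\Gamma)\log n)$.

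**Keywords:** network loading, robust optimization, metric inequalities, commodity aggregation, oblivious routing

## 1 Introduction

The *Network Loading Problem* (NLP) asks for cheapest integer edge capacities that carry a given set of demands. Its feasible capacities are described by metric inequalities. Avella et al. [4] compute the best right hand side of such an inequality on a smaller instance, obtained by contracting the edges of length zero. Commodities whose end nodes then coincide are added up, so the size of the new instance depends on the shrunken network only.

In the Γ-robust NLP, up to Γ demands may exceed their nominal values at the same time, and the routing of each commodity is fixed in advance; see Bertsimas and Sim [5] and Koster et al. [10]. Claßen et al. [6] introduced *robust metric inequalities* (RMIs) for this problem and showed that edges of length zero can still be contracted. They also pointed out that the resulting parallel commodities can no longer be aggregated. Hence, a network shrunken to a few nodes may retain almost all of the original commodities, each with its own flow variables. This leaves open whether many parallel commodities are really needed, or only more than one.

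Earlier comparisons of routing models concern the benefit of adapting the routing to the realized demand; see Goyal et al. [8], Poss and Raack [12], and Al-Najjar et al. [1]. Oriolo [11] characterized when one traffic matrix makes another redundant. We are not aware of previous work on the number of parallel commodities, but two bounds follow from standard tools. First, by the oblivious routing theorem of Räcke [13], all commodities of a node pair can share one routing at a loss of $O(\log n)$. Second, rounding the data gives a constant loss with $O(\log^2(2U))$ groups per pair, where $U$ is the ratio of the largest to the smallest positive demand value. Neither gives a constant loss with a number of groups that is independent of the demands.

**Our contribution.** We merge a group of parallel commodities into one commodity with a multiplicity. In the compact formulation, it needs no more variables than an ordinary commodity. Let $p(n,\Gamma,\alpha)$ be the number of groups per node pair that is needed in the worst case, over undirected networks with $n$ nodes, if no right hand side of an RMI may grow by more than a factor α. For $\alpha\ge2$ and $1\le\Gamma\le(\log n)^{O(1)}$, we prove

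$$p(n,\Gamma,\alpha)=\Theta\left(\Big(1+\frac{\log\Gamma}{\log\alpha}\Big)\Big(1+\frac{\log\log n}{\log\alpha}\Big)\right).\tag{1}$$

The upper bound holds for all $\Gamma\ge1$ and has a version for $\alpha=1+\varepsilon$. The groups are found by sorting, without looking at the edges of the network.

The lower bound does not depend on our way of merging. It applies to every routing that uses few flow vectors per node pair, even if they are chosen for a single metric and each commodity may mix them.

Section 2 states the model. Section 3 defines aggregation and proves the upper bound, and Section 4 proves the lower bound. In Section 5, we derive (1) and treat tight RMIs and directed networks. Section 6 contains concluding remarks.

## 2 The Γ-Robust Network Loading Problem

Let $G=(V,E)$ be a connected undirected graph with $n\ge4$ nodes, and let $\Gamma\ge1$ be an integer. Logarithms without a base are binary. A *template* for a node pair is a probability distribution $f$ on the simple paths between the two nodes, and $f_e$ denotes the probability that the path contains edge $e$. A *routing* assigns a template $f^k$ to every commodity $k\in K$.

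We allow commodities with multiplicities. A commodity has two end nodes and a triple $(a_k,v_k,u_k)$ of nonnegative numbers with $v_k\le u_k\le\Gamma v_k$. Here, $a_k$ is the nominal demand, $v_k$ is the deviation per unit of the budget Γ, and $u_k$ is the largest total deviation. The *multiplicity* is $w_k=u_k/v_k$, with $w_k=1$ if $v_k=0$. An *ordinary* commodity with nominal value $\bar d^k$ and deviation $\hat d^k$ has the triple $(\bar d^k,\hat d^k,\hat d^k)$.

A *scenario* is a vector $y$ with

$$0\le y_k\le u_k\quad\forall k\in K,\qquad\sum_{k:\,v_k>0}y_k/v_k\le\Gamma .$$

The *load* of a routing on edge $e$ is the maximum of $\sum_k(a_k+y_k)f^k_e$ over all scenarios. Let $Q_\Gamma(K)$ be the set of all $x\in\mathbb R^E_+$ for which some routing has load at most $x_e$ on every edge. By LP duality, the load condition says that there are $\pi,\sigma\ge0$ with

$$\sum_{k\in K}a_kf^k_e+\Gamma\pi_e+\sum_{k\in K}w_k\sigma^k_e\le x_e,\qquad\pi_e+\sigma^k_e\ge v_kf^k_e\qquad\forall e\in E,\ k\in K.\tag{2}$$

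For ordinary commodities, this is the compact formulation of [6, 10].

**Robust metric inequalities.** For a length function $\ell:E\to\mathbb R_+$, the *cost* of a routing is the sum of its loads weighted by ℓ. The minimum cost is

$$b_\ell(K)=\min\{\ell x:x\in Q_\Gamma(K)\}.$$

If ℓ is a metric, then $\ell x\ge b_\ell(K)$ is an RMI. The RMIs and the nonnegativity constraints describe $Q_\Gamma(K)$; see [6]. Minimizing over the integer points of $Q_\Gamma(K)$ gives the right hand side $\rho_\ell(K)$ of the *tight* RMI.

**Oblivious routing.** We say that $G$ has *oblivious ratio* at most $\lambda\ge1$ if the following holds for every $x\in\mathbb R^E_+$. There is one template per node pair such that every fixed traffic matrix that can be routed within $x$ is routed by these templates within $\lambda x$.

**Theorem 2.1** (Räcke [13]). *Every undirected graph with $n$ nodes has oblivious ratio $O(\log n)$.*

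## 3 Aggregation of Parallel Commodities

Commodities with the same end nodes are *parallel*, and all commodities of one node pair form a *bundle*.

**Definition 3.1.** An *aggregation* $\mathcal A$ is a partition of $K$ into groups of parallel commodities. The instance $K/\mathcal A$ has one commodity for each group $g$, with

$$a_g=\sum_{k\in g}a_k,\qquad v_g=\max_{k\in g}v_k,\qquad u_g=\max\Big\{\sum_{k\in g}y_k:\ y\text{ is a scenario}\Big\}.$$

The aggregation has *loss at most* α if $\alpha Q_\Gamma(K)\subseteq Q_\Gamma(K/\mathcal A)$. Equivalently, $b_\ell(K/\mathcal A)\le\alpha\,b_\ell(K)$ for all ℓ.

For ordinary commodities, $u_g$ is the sum of the Γ largest deviations in $g$. We use two elementary observations.

First, if $y$ is a scenario of $K$, then the sums $y_g=\sum_{k\in g}y_k$ form a scenario of $K/\mathcal A$. Giving every commodity the template of its group therefore shows that
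$$Q_\Gamma(K/\mathcal A)\subseteq Q_\Gamma(K).$$
Thus, every solution of the aggregated instance is feasible for the original one.

Second, increasing the triples enlarges the set of scenarios and can only shrink $Q_\Gamma$. Together with the first observation, this shows that rounding data up and merging in several steps yields triples at least as large as those obtained by merging the final groups at once. We may therefore proceed in steps and multiply their losses.

The next lemma bounds the loss when new templates are mixtures of old ones.

**Lemma 3.2.** *Let $K,K'$ be sets of commodities and $\beta\ge1$. For each $g\in K'$, let $(\theta_{gk})_k$ be a probability vector on the commodities of $K$ that are parallel to $g$. Suppose that every $k\in K$ satisfies*

$$\text{(i)}\ \sum_g\theta_{gk}a_g\le\beta a_k,\qquad\text{(ii)}\ \sum_g\theta_{gk}u_g\le\beta u_k,\qquad\text{(iii)}\ v_g\le v_k\ \text{ if }\theta_{gk}>0 .$$

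*Then $\beta Q_\Gamma(K)\subseteq Q_\Gamma(K')$.*

*Proof.* Given a routing of $K$ within $x$, set $f^g=\sum_k\theta_{gk}f^k$. For a scenario $y'$ of $K'$, define $y_k=\beta^{-1}\sum_g\theta_{gk}y'_g$. By (ii), $y_k\le u_k$. By (iii), $y$ uses no more of the budget than $y'$. So $y$ is a scenario of $K$, and (i) gives

$$\sum_g(a_g+y'_g)f^g_e\le\beta\sum_k(a_k+y_k)f^k_e\le\beta x_e.\qquad\square$$

To find such mixtures, we sort the commodities and let each group use the templates of its predecessors. This is related to the geometric grouping of Karmarkar and Karp [9].

Let $C>1$, and let $m_1,\dots,m_N\ge0$ be masses with prefix sums $S_i=m_1+\dots+m_i$. Choose an index $i_1$ with $S_{i_1}>0$, and divide $\{i_1,\dots,N\}$ into classes according to $\lfloor\log_CS_i\rfloor$. In each class, the indices after the first one form a *pack*, if there are any. All other indices of $\{1,\dots,N\}$ form singletons. We call this the *geometric partition from $i_1$*. At most $4+2\log_C(S_N/S_{i_1})$ of its parts lie in $\{i_1,\dots,N\}$.

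**Lemma 3.3.** *For each part $g$ of a geometric partition, there is a probability vector $\theta_g$ on $\{1,\dots,N\}$ such that:*

- *$\theta_{gk}=1$ if $g$ is the singleton $\{k\}$;*
- *$\theta_g$ is supported on indices that precede $g$ if $g$ is a pack;*
- *$\sum_g\theta_{gk}\,m(g)\le Cm_k$ for all $k$, where $m(g)=\sum_{i\in g}m_i$.*

*Proof.* Give index $k$ an allowance of $Cm_k$, and place the masses of the parts from left to right. A singleton uses its own allowance, which is still untouched.

Consider a pack $g$, and let $i$ be the first index of its class. The indices $1,\dots,i$ have total allowance $CS_i$, of which exactly $S_i$ has been used. Since $m(g)=S_{\max g}-S_i\le(C-1)S_i$, the mass of $g$ fits. Let $\theta_g$ be the proportions in which it is placed. If $m(g)=0$, take $\theta_{gi}=1$. $\square$

**Theorem 3.4.** *Let $G$ have oblivious ratio at most λ, and let $K$ consist of ordinary commodities.*

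*(a) For every $\alpha\ge2$, there is an aggregation with loss at most α and*
$$O\big((1+\log_\alpha\Gamma)(1+\log_\alpha\lambda)\big)$$
*groups per bundle.*

*(b) For every $0<\varepsilon\le1$, there is an aggregation with loss at most $1+\varepsilon$ and*
$$O\big(\varepsilon^{-3}\log(2/\varepsilon)\log(2\Gamma/\varepsilon)\log(2\lambda/\varepsilon)\big)$$
*groups per bundle.*

*The groups of a bundle depend only on its demand values, on Γ and λ, and on the permitted loss.*

*Proof.* Fix $C>1$ and put

$$\kappa=\frac C{C-1},\qquad r=\lceil\kappa\Gamma\rceil,\qquad q=\lceil\log_C(1+\kappa)\rceil,\qquad\delta=\frac1{\kappa\lambda}.$$

Note that $1/\kappa\le C-1$ and $2C-1\le C^2$. We construct an aggregation with loss at most $C^5$.

*Step 1: rounding.* In each bundle, merge the commodities without deviation. This loses nothing, by Lemma 3.2 with weights proportional to the nominal values. Round every positive deviation up to an integer power of $C$, which loses a factor of at most $C$. The commodities of a bundle with the same positive deviation now form a *level*.

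*Step 2: merging within a level.* Consider a level with deviation $v$, sorted so that $a_1\ge\dots\ge a_N$. Group its first $\min\{N,r\}$ commodities by the geometric partition from index 1 with unit masses. If $N>r$, the remaining commodities form one further group τ.

For a pack $g$ and an index $k$ preceding it, we have $a_g\le|g|a_k$ and $u_g\le|g|v$. So the vectors of Lemma 3.3 satisfy (i)–(iii) with $\beta=C$, as long as τ is ignored. For τ, we have $u_\tau\le\Gamma v$ and distinguish two cases.

- If $a_\tau>\Gamma a_r$, put $\theta_{\tau k}=a_k/a_\tau\le1/\Gamma$ for $k\in\tau$. These commodities are used by no other group, and they satisfy (i) and (ii) with $\beta=1$.
- Otherwise, put $\theta_{\tau k}=1/r$ for $k\le r$. Since $\Gamma/r\le C-1$, this adds at most $(C-1)a_k$ to the left side of (i) and at most $(C-1)v$ to that of (ii).

Hence, this step loses at most $2C-1\le C^2$. We call the merged commodities *cells* and denote the resulting instance by $K_1$.

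*Step 3: arranging the cells in chains.* Label the last cell of each level by the pair $(\text{last},\lfloor\log_Cw\rfloor)$, where $w\in[1,\Gamma]$ is its multiplicity. Label every other cell by its position within its level. A cell of the latter kind comes from a complete part of the geometric partition of $\{1,\dots,r\}$, so its label determines its multiplicity.

There are $O(1+\log_C(\kappa\Gamma))$ labels. Two cells of a bundle with the same label lie in different levels, and their multiplicities differ by a factor of at most $C$.

A *chain* consists of all cells of a bundle with the same label and the same residue of $\log_Cv$ modulo $q$. Number the cells of a chain $1,\dots,N$ by decreasing $v_i$. Then $v_{i+1}\le C^{-q}v_i$, and $C^q-1\ge\kappa$ gives

$$\sum_{j>i}u_j\le Cw_i\sum_{j>i}v_j\le\frac{Cu_i}{C^q-1}\le(C-1)u_i.\tag{3}$$

*Step 4: merging within a chain.* Let $S_i=a_1+\dots+a_i$, and define

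$$i_0=3+\lceil\log_C(1/\delta)\rceil,\qquad Z=\{i:\ i_0<i\le N,\ S_i\le\delta S_N\}.$$

The cells with index at most $i_0$ stay separate. The interval $Z$ becomes one group if it is nonempty. If cells remain after these, let $i_1$ be the first of them, and group them by the geometric partition from $i_1$ with masses $a_i$. Since $S_{i_1}>\delta S_N$, the chain is divided into $O(1+\log_C(\kappa\lambda))$ groups.

Let $x\in Q_\Gamma(K_1)$. We first leave the cells of the sets $Z$ unmerged and apply Lemma 3.3. Condition (i) holds with $\beta=C$, and (iii) holds by the ordering. A cell is used only by itself and by later packs, so (3) gives (ii) with $\beta=C$. In particular, all groups other than the sets $Z$ can be routed together within $Cx$.

It remains to route the groups $Z$. By (3), each of them satisfies $u_Z\le(C-1)u_{i_0}\le C^{3-i_0}u_1$. Hence,

$$a_Z\le\delta S_N,\qquad v_Z\le\delta v_1,\qquad u_Z\le\delta u_1.\tag{4}$$

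Take any scenario $y$ for the groups $Z$ of all chains in all bundles. Assign the deviation $y_Z/\delta$ to the first cell of the corresponding chain. By (4), this defines a scenario of $K_1$. In it, the total demand of the chain is at least $(a_Z+y_Z)/\delta$.

Thus, in every scenario, the traffic of the groups $Z$ can be routed within $\delta x$. Giving these groups the oblivious templates for $x$ therefore causes a load of at most $\lambda\delta x\le(C-1)x$. Adding the two routings shows that this step loses at most $2C-1\le C^2$.

*Step 5: counting.* The total loss is at most $C^5$. The number of groups per bundle is

$$O\big(q\,(1+\log_C(\kappa\Gamma))(1+\log_C(\kappa\lambda))\big).$$

For (a), take $C=\alpha^{1/5}$, so that κ and $q$ are bounded by absolute constants. For (b), take $C=(1+\varepsilon)^{1/5}$, so that $\kappa=\Theta(1/\varepsilon)$ and $\log C=\Theta(\varepsilon)$. $\square$

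The oblivious templates occur only in the analysis. The construction needs just an upper bound on λ, which Theorem 2.1 provides.

## 4 Limits of Aggregation

A routing has *width* at most $p$ if, for each bundle, there are $p$ templates such that every commodity of the bundle uses a convex combination of them. If $\mathcal A$ has at most $p$ groups per bundle, then every routing of $K/\mathcal A$ gives a routing of $K$ of width at most $p$, with no larger loads. It therefore suffices to bound the cost of routings of small width from below.

**Theorem 4.1.** *Let $C\ge2$ and $I,J\ge1$ be integers with $C^{J-1}\le\Gamma$, and put $R=C^{2I+J}$. For every $n\ge(2\Gamma)^{R^5}$, there are a simple undirected graph with $n$ nodes, a set $K$ of ordinary commodities, and a length function ℓ such that every routing of width at most $IJ/2$ costs at least*
$$\frac C{1728}\,b_\ell(K)>0 .$$

We give each bundle $IJ$ types of commodities and one route per type. A route charges separately for the three entries of a triple, and it is cheap for its own type only. To charge for $v$, the routes of many bundles must share edges, and in an undirected graph this creates further paths. We control these by a girth condition, an idea used in the hardness constructions of Andrews [2] and Andrews and Zhang [3].

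**The commodities.** A *type* is a pair $c=(i,j)$ with $0\le i<I$ and $0\le j<J$. Put

$$a_c=C^{-2i-j},\qquad v_c=C^i,\qquad u_c=C^{i+j},\qquad D_c=\Gamma v_c/a_c .$$

The essential property is

$$a_cv_cu_c=1.\tag{5}$$

We also have $C/R\le a_c\le1\le u_c\le R$ and $IJ\le R$. The number $D_c$ is an integer multiple of Γ that divides $\Gamma R^2$.

For each type $c=(i,j)$, every bundle contains $C^j$ ordinary commodities with nominal value $a_c/C^j$ and deviation $v_c$. Their total nominal value is $a_c$, and their total deviation is $u_c$.

**The network.** The bundles are indexed by a set $X$ of *points*. A *position* is a pair $(c,h)$ of a type and an integer $1\le h\le2R$. For each position, we partition $X$ into *blocks*. The *incidence graph* joins each point to the blocks that contain it. The following lemma uses a greedy argument in the manner of Erdős and Sachs [7].

**Lemma 4.2.** *Let $\Delta=2\Gamma R^2$, $\gamma=6R^3$ and $|X|=\Delta^{\gamma+3}$. The partitions can be chosen so that position $(c,h)$ has at most $2|X|/D_c$ blocks, each with at most $D_c$ points, and the incidence graph has no cycle of length at most γ.*

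*Proof.* Start with $2|X|/D_c$ empty blocks at each position $(c,h)$. Insert the points one after another, treating the positions one after another. Put the current point into a block that has fewer than $D_c$ points and is at distance more than γ from it in the current incidence graph.

Such a block exists. At least $|X|/D_c\ge\Delta^{\gamma+2}$ blocks of the position are not full. All degrees are at most Δ, so at most $\Delta^{\gamma+1}$ vertices are within distance γ of the point. No step creates a cycle of length at most γ. Finally, delete the empty blocks. $\square$

For each block, create a *shared edge* with its own left and right end node. For each point ξ, create the end nodes $s_\xi,t_\xi$ of its bundle.

For each ξ and $c$, add $2R+1$ *private edges* of ξ. They link $s_\xi$, the shared edges of the blocks containing ξ at positions $(c,1),\dots,(c,2R)$, and $t_\xi$ into a path that passes each shared edge from left to right. This path is the *route* $P_{\xi c}$. The graph is simple because two points have at most one block in common.

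On a route of type $c$, define

$$\ell(e)=\frac1{2Ra_c}\ \text{ for shared edges},\qquad\ell(e)=\frac1{(2R+1)u_c}\ \text{ for private edges}.$$

So the shared edges of the route have total length $1/a_c\ge1$, and its private edges have total length $1/u_c$.

The number of nodes is at most $|X|(2+4R^2)\le\Delta^{\gamma+5}\le(2\Gamma)^{R^5}$, where we use $R\ge8$. Add isolated nodes until there are $n$ nodes, and connect the components by edges of length $R$.

**Lemma 4.3.** *Let $P$ be a simple $s_\xi$–$t_\xi$ path with $\ell(P)<R$, and let $P_{\xi c}$ be the route containing its first edge. Then $P$ contains all private edges and at least half of the shared edges of $P_{\xi c}$.*

*Proof.* Map the nodes $s_\zeta,t_\zeta$ and the private edges of a point ζ to ζ. Map a shared edge and its end nodes to its block. Then $P$ traces a walk in the incidence graph, with at most two steps per private edge. Private edges have length at least $1/(3R^2)$, so the walk has fewer than $6R^3=\gamma$ steps. By Lemma 4.2, it runs in a tree. Hence, whenever it leaves a vertex, it can return only from the same neighbor.

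Let $e,e'$ be private edges of a point ζ that occur on $P$ with no private edge of ζ between them. One possibility is that they meet at $s_\zeta$ or $t_\zeta$. Otherwise, the walk leaves ζ to a block $B$ and returns from $B$. Each end node of $B$ meets exactly one private edge of ζ. So $e$ and $e'$ are the two neighbors of the shared edge of $B$ on a route of ζ, and the part of $P$ between them joins the two ends of that edge.

Call a subpath of $P$ a *detour* if it joins the two ends of a shared edge without being that edge. Applied to ξ, the preceding paragraph shows that $P$ arises from $P_{\xi c}$ by replacing some shared edges by edge-disjoint detours.

We claim that every detour has length at least 1. It suffices to consider an inclusion-wise minimal detour $P'$, say around the edge of block $B$. Its first edge is private to some point ζ. Its walk returns to $B$ only at the last node, so its last edge is also private to ζ. By minimality, no detour occurs between consecutive private edges of ζ on $P'$. Thus, $P'$ and the edge of $B$ form a cycle in the union of the routes of ζ. Such a cycle consists of two complete routes, and $P'$ contains one of them. This proves the claim.

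Since $\ell(P)<R$, fewer than $R$ of the $2R$ shared edges are replaced. $\square$

In the situation of Lemma 4.3, we say that $P$ *follows* type $c$.

*Proof of Theorem 4.1.* We first bound $b_\ell(K)$, which is positive because all lengths and nominal values are positive. Send every commodity along the route of its own type.

A private edge of type $c$ has load at most $a_c+u_c\le2u_c$, so the private edges cost at most 2 per route. A shared edge of type $c$ has load at most $D_ca_c+\Gamma v_c=2D_ca_c$. All shared edges of this type have total length at most $2|X|/(D_ca_c)$, so they cost at most $4|X|$. Therefore,

$$b_\ell(K)\le6\,IJ\,|X|.\tag{6}$$

For the lower bound, we select one scenario for each edge. For types $c\ne c'$, the base-$C$ logarithms of

$$a_{c'}/a_c,\qquad v_{c'}/v_c,\qquad u_{c'}/u_c$$

are integers, not all zero, and they sum to zero by (5). Their maximum $M(c,c')$ is thus at least 1. Given $c$, the three integers determine $c'$. The number of integer triples with sum zero and maximum $M\ge1$ is $\binom{3M+2}2-\binom{3M-1}2=9M$. Hence, the weights

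$$\omega(c,c')=\tfrac1{18}\,2^{-M(c,c')}\quad(c'\ne c),\qquad\omega(c,c)=0$$

satisfy $\sum_{c'}\omega(c,c')\le1$.

The scenarios are as follows. Each stated deviation is divided equally among the commodities of the type, and all other deviations are zero.

- For a private edge of $P_{\xi c}$, type $c'$ in bundle ξ has total deviation $\omega(c,c')u_{c'}$. This uses a budget of at most $C^{J-1}\le\Gamma$.
- For a shared edge of type $c$, type $c'$ has total deviation $\omega(c,c')v_{c'}\Gamma/D_c$ in every bundle of the block. The block has at most $D_c$ points, so this uses a budget of at most Γ. No commodity exceeds its deviation, because $D_c\ge\Gamma$.

Let $Y^e_{\xi c'}$ be the total deviation of type $c'$ in bundle ξ in the scenario for $e$. Define the linear function

$$\phi_{\xi c'}(f)=\sum_{e\in E}\ell(e)\,(a_{c'}+Y^e_{\xi c'})\,f_e .$$

The cost of any routing is at least $\sum_{\xi,c'}\phi_{\xi c'}(\bar f^{\xi c'})$, where $\bar f^{\xi c'}$ is the average template of the commodities of type $c'$ in bundle ξ.

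We evaluate $\phi_{\xi c'}$ on a simple $s_\xi$–$t_\xi$ path $P$. If $\ell(P)\ge R$, its value is at least $a_{c'}R\ge C$. If $P$ follows a type $c\ne c'$, then Lemma 4.3 and $\Gamma/D_c=a_c/v_c$ give

$$\phi_{\xi c'}(P)\ge\frac{a_{c'}}{2a_c}+\omega(c,c')\Big(\frac{v_{c'}}{2v_c}+\frac{u_{c'}}{u_c}\Big)\ge\frac{(C/2)^{M(c,c')}}{36}\ge\frac C{72}.$$

Say that a template *serves* $c'$ if it gives probability more than $1/2$ to paths that follow $c'$. A template serves at most one type. If it does not serve $c'$, its value under $\phi_{\xi c'}$ is at least $C/144$.

In a routing of width at most $IJ/2$, every bundle has at least $IJ/2$ types that none of its templates serves. By linearity, each of these types contributes at least $C/144$. The routing therefore costs at least $IJ|X|C/288$. Comparison with (6) completes the proof. $\square$

**Relation to shrinking.** The theorem remains true if ℓ is replaced by its shortest path metric. Indeed, rerouting each edge along a shortest path, as in [6, Theorem 3.2], turns a routing for that metric into one for ℓ without increasing its cost or width.

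The instance also arises by shrinking an instance without parallel commodities. For this, give each commodity its own source node, attached to $s_\xi$ by an edge of length zero.

## 5 The Number of Commodities per Node Pair

Formally, let $p(n,\Gamma,\alpha)$ be the least $p$ such that every instance with $n$ nodes and ordinary commodities has an aggregation with loss at most α and at most $p$ groups per bundle.

**Corollary 5.1.** *Fix $\nu\ge1$. For undirected networks, $1\le\Gamma\le(\log n)^\nu$ and $\alpha\ge2$, equation (1) holds with constants depending only on ν. In the same range of Γ, every fixed $\alpha>1$ satisfies*
$$p(n,\Gamma,\alpha)=\Theta(\log(2\Gamma)\log\log n).$$

*Proof.* The upper bounds follow from Theorems 2.1 and 3.4. Since $p$ is nonincreasing in α, it suffices to prove the lower bound for $\alpha\ge2$. Put

$$C=\lfloor1728\alpha\rfloor+1,\qquad I=\big\lfloor\tfrac1{30}\log_C\log n\big\rfloor,\qquad J=\min\{I,\,1+\lfloor\log_C\Gamma\rfloor\}.$$

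Then $\alpha\le C\le\alpha^{12}$. If $I=0$ or $\log(2\Gamma)>\sqrt{\log n}$, the expression in (1) is bounded in terms of ν, and $p\ge1$ suffices.

Otherwise, $R^5\le C^{15I}\le\sqrt{\log n}$, so $(2\Gamma)^{R^5}\le n$. Since $C/1728>\alpha$, Theorem 4.1 gives $p(n,\Gamma,\alpha)>IJ/2$. Finally, $I=\Omega(1+\log_\alpha\log n)$, and $\log_C\Gamma\le60\nu I$ gives $J=\Omega(1+\log_\alpha\Gamma)$. $\square$

**Tight robust metric inequalities.** Both bounds carry over to integer capacities when α is an integer. If $x$ is an integer point of $Q_\Gamma(K)$ and $\mathcal A$ has loss at most α, then $\alpha x$ is an integer point of $Q_\Gamma(K/\mathcal A)$. Hence,

$$\rho_\ell(K)\le\rho_\ell(K/\mathcal A)\le\alpha\,\rho_\ell(K)\qquad\text{for all }\ell .$$

After shrinking to $n$ nodes, an instance of (2) with $O(n^2\log(2\Gamma)\log\log n)$ commodities thus determines all tight RMIs of the shrunken network within a factor of 2.

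Conversely, the demands in Theorem 4.1 are rational. They can be scaled so that the routing used for (6) has integer loads. The theorem then holds with $\rho_\ell(K)$ in place of $b_\ell(K)$.

**Directed networks.** Suppose now that capacities are installed on arcs and that bundles belong to ordered node pairs. The dependence on $n$ then becomes exponentially larger.

**Theorem 5.2.** *For directed networks, $1\le\Gamma\le\sqrt n$ and $\alpha\ge2$, the worst-case number of groups per bundle needed for loss at most α is*
$$\Theta\big((1+\log_\alpha\Gamma)(1+\log_\alpha n)\big).$$

*Proof.* Theorem 3.4 uses the graph only through its oblivious ratio. Given $x$, route each node pair along a normalized maximum flow. In any routable traffic matrix, each pair then causes a load of at most $x$. So $\lambda\le n^2$, which gives the upper bound.

For the lower bound, use the commodities of Section 4 with $|X|=\Gamma R^2$. For each type $c$, partition $X$ into blocks of size $D_c$. The route $P_{\xi c}$ consists of a private arc, the shared arc of the block containing ξ, and a second private arc, all directed from $s_\xi$ to $t_\xi$. Their lengths are $1/(2u_c)$, $1/a_c$ and $1/(2u_c)$.

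The routes are the only $s_\xi$–$t_\xi$ paths, so the cost estimates in the proof of Theorem 4.1 apply unchanged. The network has at most $\Gamma R^4$ nodes. Choose $C$ and $J$ as in the proof of Corollary 5.1, now with $I=\lfloor\frac1{24}\log_Cn\rfloor$. The case $I=0$ is trivial. Otherwise, $\Gamma R^4\le\sqrt n\,C^{12I}\le n$, and more than $IJ/2$ groups are needed. Since $\log_C\Gamma\le24I$, this is the claimed bound. $\square$

By Theorem 3.4(b), the order $\log(2\Gamma)\log n$ also holds for every fixed $\alpha>1$ in this range of Γ.

## 6 Conclusions

Parallel commodities in the Γ-robust NLP can be aggregated with an arbitrarily small loss, into a number of groups that does not depend on the demands. For a constant loss in undirected networks, $O(\log(2\Gamma)\log\log n)$ commodities with multiplicities per node pair suffice. This order is optimal when Γ is at most polylogarithmic in $n$, which includes every fixed $\Gamma\ge1$. The lower bound shows that parallel commodities can need different routes, so a more detailed description of their joint deviations would not remove it.

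The results are asymptotic. We have not optimized the constants or tested the aggregation computationally. For undirected networks and larger Γ, the upper bound remains valid, but we have no matching lower bound. In particular, we do not know whether $O((\log\log n)^2)$ templates per node pair give a constant loss for all Γ when they may be chosen for a given metric.
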